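\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage{hyperref}
\biboptions{authoryear}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\scrA}{{\mathscr A}}
\newcommand{\E}{{\mathbb E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{frontmatter}

\title{Optimal confidence levels for balls of small and moderate radius\\
in sparse planted bi-section models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the planted bi-section model with two communities of size $n$ and
edge probabilities $p,q\to0$. Put $\mu=(\sqrt p-\sqrt q)^2$ and assume that
$n\mu\to\infty$. Let $\alpha_n(k)$ be the minimax probability that a confidence
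ball of fixed radius $k$, centred on a bi-section, misses the true communities.
We prove that
\[
  \log\alpha_n(k)=-k\bigl[(2n-k)\mu-2\log(n/k)\bigr]_++o(kn\mu)
\]
for $1\le k\le(1-2^{-1/2})n$ if $p\le9q$, and for $1\le k\le0.19\,n$ with no
condition on $p/q$. For radii proportional to $n$ in this range, balls centred
on the maximum-likelihood estimator have the strictly smaller exponent
$2k(n-k)\mu$. The proof rests on a covering theorem for bi-sections, obtained
from Brouwer's fixed point theorem. If $p/q$ is bounded away from zero and
infinity, we also give a variational formula for every radius proportional to
$n$, and polynomial-time estimators that come arbitrarily close to the optimal
exponent. The explicit formula does need a restriction on the radius: if
$p/q\to1$, it fails whenever $k/n$ has a limit in $(2/5,1/2)$.
\end{abstract}

\end{frontmatter}


\section{Community detection at high confidence}
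\label{sec:intro}

An estimate of the communities in a network is more useful if it comes with a
bound on the number of misplaced vertices and a probability that this bound
fails. The usual setting for such questions is the stochastic block model
\citep{Holland83}; see \citet{Abbe18} for a survey. Its simplest instance is
the planted bi-section model, in which $2n$ vertices form two hidden
communities of equal size. Edges appear independently, with probability $p$
inside a community and $q$ across.

For sparse graphs, the accuracy of point estimation is governed by
$\mu=(\sqrt p-\sqrt q)^2$. A vanishing fraction of errors is attainable
precisely when $n\mu\to\infty$ \citep{Mossel16}, and the threshold for
exact recovery lies at $n\mu\sim\log n$ \citep{Abbe16,Mossel16}. In between,
the minimax fraction of errors is $e^{-(1+o(1))n\mu}$ \citep{Zhang16}. This
rate is attained by likelihood methods and by polynomial-time algorithms
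\citep{Gao17,Fei20}.

Confidence sets for the communities were studied by \citet{Kleijn18,Kleijn21},
who obtain them by enlarging credible sets. They measure distance by the number
of pair exchanges that turn one bi-section into another. Their basic
inequality, derived from tests between two assignments, bounds the expected
posterior mass at distance $k$ or more from the truth by
\begin{equation}
  \label{eq:KvW}
  \sum_{k\le j\le n/2}\binom nj^2e^{-2j(n-j)\mu}.
\end{equation}
The same sum bounds the probability that the maximum-likelihood (ML) estimator
is at distance $k$ or more from the truth. \citet{Kleijn18} also consider radii
proportional to $n$ and levels exponentially close to one, and they point out
that any slack in such bounds leads to conservative confidence sets. This
raises the question that we address: \emph{what is the highest confidence
level that a ball of radius $k$ can have?} Equivalently, we ask for the minimax
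quantiles of the loss, in the sense of \citet{Ma24}. \citet{Esposito26} gives
bounds of that type for exact recovery in a Gaussian block model. We know of no
earlier sharp result for radii proportional to $n$.

Write $1-\alpha_n(k)$ for this highest level, and suppose that $p,q\to0$ and
$n\mu\to\infty$. Our main result, theorem~\ref{thm:main}, is that
\begin{equation}
  \label{eq:main}
  \log\alpha_n(k)=-k\bigl[(2n-k)\mu-2\log(n/k)\bigr]_++o(kn\mu),
\end{equation}
for $k\le(1-2^{-1/2})n\approx0.29\,n$ if $p\le9q$, and for $k\le0.19\,n$ in
general. At $k=1$ the bracket changes sign at the threshold for exact recovery.
As a function of $k$ it changes sign at the minimax rate. For $k=o(n)$,
formula \eqref{eq:main} says that \eqref{eq:KvW} is sharp in the exponent.

For $k$ proportional to $n$, the exponent $k(2n-k)\mu$ in \eqref{eq:main}
exceeds the exponent $2k(n-k)\mu$ in \eqref{eq:KvW}. We show that the latter is
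the true exponent of the ML estimator, so that \emph{the most likely bi-section
is not an optimal centre for a confidence ball}. As the exponent demanded of
the confidence level increases to $n^2\mu/2$, the radius of the ball around the
ML estimator tends to $n/2$, the diameter of the whole parameter space. For
$p\le9q$, the optimal radius stays below $0.3\,n$.

The lower bound on $\alpha_n(k)$ comes from graphs in which $2k$ vertices carry
no information. The difficulty is to show that no other kind of graph defeats
all estimators with exponentially larger probability. Comparing two assignments
at a time cannot do this, and for large radii the statement is false. If
$p/q\to1$ and $k/n\to\beta\in(2/5,1/2)$, graphs in which the vertices appear to
lie on a circle are a more probable obstruction (example~\ref{ex:circle}). Our
main tool is a covering theorem (theorem~\ref{thm:cover}). Its proof draws a
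centre at random, from a distribution selected by Brouwer's theorem.

Several other ingredients are known. Minimizing the largest likelihood outside
a ball is the standard route to large-deviation efficiency
\citep{Puhalskii98}, and ML estimators can be inefficient in this sense in
curved exponential families \citep{Kester86}. Hellinger transforms of several
distributions \citep{LeCam86} give the error exponent for ruling out one of
finitely many hypotheses \citep{Mishra24}. Covering radii of lists of bounded
length are studied in coding theory \citep{Alon19}. Here the sets to be covered
are exponentially large, so a fractional centre cannot simply be rounded. Our
algorithm adapts the weak regularity method of \citet{Frieze99}, which was
carried over to sparse graphs by \citet{Coja10}.

Section~\ref{sec:model} describes the model and reduces the problem to one of
geometry, which is treated in section~\ref{sec:cover}. Section~\ref{sec:levels}
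contains the statistical results, and section~\ref{sec:conc} discusses what
remains open. An approximation lemma for the algorithm is proved in the
appendix.


\section{The planted bi-section model, credible balls and Hellinger transforms}
\label{sec:model}

This section identifies the optimal confidence ball as a credible ball and
prepares upper and lower bounds for its level.

\subsection{The planted bi-section model}

For a vector of length $2n$ or a $2n\times2n$ matrix, $\av{\cdot}$ denotes the
average of the entries. Products, powers and other functions of vectors and
matrices are taken \emph{entry by entry}; the only exception is the outer
product $uv^\top$. The community assignments form the set
\[
  \Theta_n=\bigl\{\theta\in\{-1,1\}^{2n}:\av\theta=0\bigr\},
  \qquad|\Theta_n|\le4^n .
\]
Under $P_\theta$ the edge indicators $X_{ij}=X_{ji}$, $i<j$, are independent,
with mean $p$ if $\theta_i=\theta_j$ and mean $q$ otherwise; $X_{ii}=0$.
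The probabilities $p\ne q$ lie in $(0,1)$, are known, and may depend on $n$.
We put
\[
  s=\sqrt{pq},\qquad\gamma=\tfrac12\log(p/q),\qquad
  \mu=(\sqrt p-\sqrt q)^2=2s(\cosh\gamma-1),
\]
so that $X_{ij}$ has mean $se^{\gamma\theta_i\theta_j}$. All asymptotic
statements assume that
\begin{equation}
  \label{eq:regime}
  p,q\to0,\qquad n\mu\to\infty .
\end{equation}
With $\lambda=\log\frac{p(1-q)}{q(1-p)}$, the likelihood
$f_\theta(x)=P_\theta(X=x)$ satisfies
\begin{equation}
  \label{eq:lik}
  \log f_\theta(x)=\lambda n^2\av{x\,(\theta\theta^\top)}
  +\text{a term not depending on $\theta$}.
\end{equation}
The vectors $\theta$ and $-\theta$ describe the same bi-section. The least
number of pair exchanges that turn $\theta$ into $\eta$ or $-\eta$ is
\[
  d(\theta,\eta)=\tfrac n2\bigl(1-|\av{\theta\eta}|\bigr).
\]
For $c\in\Theta_n$ and an integer $1\le k\le n/2$, the ball of radius $k$
around $c$ is $B(c,k)=\{\theta\in\Theta_n:d(\theta,c)<k\}$.

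\begin{definition}
The minimax non-coverage probability at radius $k$ is
\[
  \alpha_n(k)=\inf_{\hat c}\max_{\theta\in\Theta_n}
  P_\theta\bigl(\theta\notin B(\hat c(X),k)\bigr),
\]
where the infimum is over all, possibly randomized, estimators with values in
$\Theta_n$. A set $\scrA\subset\Theta_n$ is called \emph{$k$-spread} if it is
not contained in any ball $B(c,k)$.
\end{definition}

\subsection{Prior, posterior and optimal credible balls}

We give $\Theta_n$ the uniform prior, so the posterior is proportional to the
likelihood and the posterior mode is the ML estimator. Define
\begin{equation}
  \label{eq:ell}
  \ell(x)=\min_{c\in\Theta_n}\ \max_{\theta\notin B(c,k)}f_\theta(x).
\end{equation}

\begin{lemma}
\label{lem:bayes}
The ball of radius $k$ with the largest posterior mass, with ties broken
uniformly at random, has coverage $1-\alpha_n(k)$ at every $\theta$. Moreover,
\begin{equation}
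  \label{eq:sandwich}
  \alpha_n(k)\le\sum_x\ell(x)\le4^n\alpha_n(k).
\end{equation}
\end{lemma}

\begin{proof}
The procedure is equivariant under permutations of the vertices, and these act
transitively on $\Theta_n$. It is therefore a Bayes rule with constant risk,
hence minimax, and
\[
  \alpha_n(k)=\frac1{|\Theta_n|}\sum_x\min_c\sum_{\theta\notin B(c,k)}f_\theta(x).
\]
The inner sum lies between its largest term and $|\Theta_n|$ times that term.
\end{proof}

If $\hat c(x)$ attains the minimum in \eqref{eq:ell}, then
$f_\theta(x)\le\ell(x)$ whenever $B(\hat c(x),k)$ misses $\theta$. So this ball
has non-coverage probability at most $4^n\alpha_n(k)$. By \eqref{eq:lik}, its
centre depends on $p$ and $q$ only through the sign of $p-q$.

\subsection{Hellinger transforms and changes of measure}

Let $\nu$ be a probability measure on $\Theta_n$, let
$\theta,\theta',\theta''$ be independent draws from $\nu$, and put
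$C=\E\,\theta\theta^\top$. Note that $\av C=0$. For $\kappa\ge0$ we define
\[
  V(\nu)=\frac{\av{e^{\gamma C}}-1}{\cosh\gamma-1},\qquad
  F_\kappa(\nu)=\av{C^2}+\kappa\av{C^3}
  =\E\av{\theta\theta'}^2+\kappa\,\E\av{\theta\theta'\theta''}^2 .
\]

\begin{lemma}
\label{lem:hellinger}
If $\nu$ is the empirical measure of $\theta_1,\ldots,\theta_L\in\Theta_n$, then
\begin{equation}
  \label{eq:hellinger}
  \sum_x\prod_{l=1}^Lf_{\theta_l}(x)^{1/L}\le e^{-n^2\mu(1-V(\nu))}.
\end{equation}
For every $\nu$ we have $V(\nu)\le F_1(\nu)$, and $V(\nu)\le F_{3/8}(\nu)$ if
$p\le9q$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:hellinger} is a product over pairs $i<j$. With
$a=(1+C_{ij})/2$, the inequality of arithmetic and geometric means bounds the
factor of one pair as follows:
\[
  p^aq^{1-a}+(1-p)^a(1-q)^{1-a}
  \le\exp\bigl(se^{\gamma C_{ij}}-ap-(1-a)q\bigr).
\]
The exponent vanishes for $i=j$. Its sum over $i<j$ is therefore
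$2n^2s(\av{e^{\gamma C}}-\cosh\gamma)=-n^2\mu(1-V(\nu))$.

The function
$z\mapsto(e^{\gamma z}-1-\gamma z)/z^2=\gamma^2\int_0^1(1-u)e^{\gamma zu}\,du$
is convex, so on $[-1,1]$ it lies below its chord. This gives
\[
  e^{\gamma z}\le1+\gamma z+(\cosh\gamma-1)z^2+(\sinh\gamma-\gamma)z^3 .
\]
Hence $V\le\av{C^2}+\kappa_\gamma\av{C^3}$ with
$\kappa_\gamma=(\sinh\gamma-\gamma)/(\cosh\gamma-1)$, and $\av{C^3}\ge0$.
For $\gamma<0$ we have $\kappa_\gamma<0$. For $\gamma>0$ we have
$\kappa_\gamma\le1$ because $e^{-\gamma}\ge1-\gamma$, and
$\kappa_\gamma\le\gamma/3$ by comparison of power series. Finally, $p\le9q$
means that $\gamma\le\log3<9/8$.
\end{proof}

For two assignments at distance $j$, the entries of $C$ are $0$ or $\pm1$, and
$1-V=2j(n-j)/n^2$. The bound \eqref{eq:KvW} for the ML estimator is thus the
case $L=2$ of the lemma, combined with a union bound. Longer lists are used
as follows.

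\begin{proposition}
\label{prop:upper}
Suppose that every $k$-spread set contains a list of length $L$ (repetitions
allowed) whose empirical measure has $V\le v$. Then
$\alpha_n(k)\le4^{nL}e^{-n^2\mu(1-v)}$.
\end{proposition}

\begin{proof}
By \eqref{eq:ell}, the set $\{\theta:f_\theta(x)\ge\ell(x)\}$ is $k$-spread.
So $\ell(x)\le\prod_lf_{\theta_l}(x)^{1/L}$ for some list with $V\le v$. Sum
over $x$ and over the at most $4^{nL}$ such lists, and use
\eqref{eq:sandwich} and \eqref{eq:hellinger}.
\end{proof}

For lower bounds we change the distribution of the graph. We \emph{erase} a
pair of vertices by replacing its edge probability with $s$. We write $Qh$ for
the expectation of $h$ under $Q$. For equivalent probability measures $P$ and
$Q$, an event $E$ and $t>0$, H\"older's inequality gives
\begin{equation}
  \label{eq:holder}
  \log P(E)\ge\frac{1+t}{t}\log Q(E)-\frac1t\log Q\Bigl(\frac{dQ}{dP}\Bigr)^t .
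\end{equation}

\begin{lemma}
\label{lem:renyi}
Let $p,q\le1/2$ and $0<t\le1$. Let $v_{ij}$ be the edge probabilities under
$P_\theta$, and let $Q$ have independent edges with probabilities
$w_{ij}\in(0,1)$. With $\psi_t(w,v)=w(w/v)^t-w+t(v-w)$,
\begin{equation}
  \label{eq:renyi}
  \log Q\Bigl(\frac{dQ}{dP_\theta}\Bigr)^t
  \le\sum_{i<j}\bigl(\psi_t(w_{ij},v_{ij})+2t(w_{ij}-v_{ij})^2\bigr).
\end{equation}
If $Q$ arises by erasing at most $m$ pairs within communities and at most $m$
pairs between them, the right side is at most $mt\mu(1+t+2p+2q)$.
\end{lemma}

\begin{proof}
One pair contributes the factor $w(w/v)^t+(1-w)(\frac{1-w}{1-v})^t$. By
concavity of $z\mapsto z^t$, the second term is at most
$1-w+t(v-w)+t(v-w)^2/(1-v)$. This proves \eqref{eq:renyi}. For the last
assertion, note that $\psi_t\ge0$ by convexity of $z\mapsto z^{-t}$, that
\[
  \psi_t(s,p)+\psi_t(s,q)=2s(\cosh t\gamma-1)+t\mu\le(t^2+t)\mu,
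\]
and that $(s-p)^2+(s-q)^2=(p+q)\mu$.
\end{proof}


\section{Sets of assignments that no ball covers}
\label{sec:cover}

To apply proposition~\ref{prop:upper}, we must find a measure with small
$F_\kappa$ on an arbitrary $k$-spread set. Throughout this section,
\[
  (\kappa,v_\kappa)=\bigl(\tfrac38,\tfrac12\bigr)
  \quad\text{or}\quad
  (\kappa,v_\kappa)=\bigl(1,\tfrac{53}{81}\bigr).
\]

\subsection{Three assignments}

We first record what follows if no measure on three points will do.

\begin{lemma}
\label{lem:three}
Let $\theta_1,\theta_2,\theta_3\in\Theta_n$, and put
$R_{ij}=\av{\theta_i\theta_j}$ and $T=\av{\theta_1\theta_2\theta_3}$. If
$F_\kappa(\nu)>v_\kappa$ for every probability measure $\nu$ on these points, then
\[
  R_{12}R_{13}R_{23}>0\qquad\text{and}\qquad|R_{12}|>2\kappa|T| .
\]
\end{lemma}

\begin{proof}
For signs $e_1,e_2,e_3$, expand $\av{\prod_i(1\pm e_i\theta_i)}\ge0$. Since the
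$\theta_i$ have average zero,
\begin{equation}
  \label{eq:triangle}
  |T|\le1+e_1e_2R_{12}+e_1e_3R_{13}+e_2e_3R_{23}.
\end{equation}
Suppose that one of the two assertions fails. We claim that, possibly after
renumbering, $r=|R_{12}|$ and some $z$ satisfy
\begin{equation}
  \label{eq:rz}
  |T|\le z,\qquad r\le\min\{2\kappa z,1-z\},\qquad
  R_{13}^2+R_{23}^2\le r^2+(1-z)^2 .
\end{equation}
If the second assertion fails, take $z=|T|$ and use the consequence
$|R_{13}\pm R_{23}|\le1-|T|\pm R_{12}$ of \eqref{eq:triangle}. If the first
fails, a suitable choice of signs in \eqref{eq:triangle} gives
$|R_{12}|+|R_{13}|+|R_{23}|\le1-|T|$. Renumber so that $|R_{12}|$ is the
smallest of the three, and take $z=|T|+2r$. Then $r\le z/2\le2\kappa z$. The
numbers $|R_{13}|$ and $|R_{23}|$ are at least $r$ and have sum at most
$r+(1-z)$, which gives the rest of \eqref{eq:rz}.

Give weight $\omega$ to $\theta_3$ and weight $(1-\omega)/2$ to each of
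$\theta_1$ and $\theta_2$. Triple products with a repeated factor have average
zero, so
\[
  F_\kappa=\tfrac12(1-\omega)^2(1+r^2)+\omega^2
  +\omega(1-\omega)(R_{13}^2+R_{23}^2)
  +\tfrac32\kappa\,\omega(1-\omega)^2T^2 .
\]
By \eqref{eq:rz} this is at most
\[
  G(\omega)=\tfrac12(1+r^2)+\tfrac12\omega^2(1-r^2)
  -\omega(1-\omega)z(2-z)+\tfrac32\kappa\,\omega(1-\omega)^2z^2 .
\]
In particular, $9G(\frac13)=5+4r^2-4z+2(1+\kappa)z^2$. We obtain a
contradiction by finding $\omega$ with $G(\omega)\le v_\kappa$.

Let $\kappa=1$. Use $r\le2z$ for $z\in[0,\frac13]$ and $r\le1-z$ for
$z\in[\frac13,1]$. The resulting bound for $9G(\frac13)$ is convex on each of
these intervals, and it takes the values $5$, $\frac{53}9$ and $5$ at
$z=0$, $\frac13$ and $1$. Hence $G(\frac13)\le\frac{53}{81}$.

Let $\kappa=\frac38$. For $z\in[\frac47,1]$, the bound $r\le1-z$ gives
$9G(\frac13)\le9-12z+\frac{27}4z^2$. This convex function has the values
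$\frac{213}{49}$ and $\frac{15}4$ at the end points, both below $\frac92$. For
$z\le\frac47$, the bound $r\le\frac34z$ gives
\[
  G(z/2)-\tfrac12\le z^2\Bigl[\tfrac{13}{32}
  -\bigl(1-\tfrac z2\bigr)^2\bigl(1-\tfrac{9z}{32}\bigr)\Bigr]
  \le z^2\Bigl[\tfrac{13}{32}-\tfrac{25}{49}\cdot\tfrac{47}{56}\Bigr]\le0 .
  \qedhere
\]
\end{proof}

\subsection{A covering theorem}

A $k$-spread set answers every proposed centre with an assignment far from it.
We propose a random centre with independent coordinates, and arrange that the
answer has the same mean as the proposal. The distribution of the answer is
the measure we are looking for.

\begin{theorem}
\label{thm:cover}
Let $\tau=1-k/n$ and assume that $\tau^2\ge v_\kappa$. Then every $k$-spread
set $\scrA\subset\Theta_n$ carries a probability measure $\nu$ with
\[
  F_\kappa(\nu)\le\tau^2+4(2n)^{-1/2}.
\]
\end{theorem}

\begin{proof}
We may assume that $F_\kappa(\nu)>v_\kappa$ for all $\nu$ on $\scrA$, so that
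lemma~\ref{lem:three} applies to every triple from $\scrA$. Replacing an
element by its negative affects neither $F_\kappa$ nor the property of being
$k$-spread. Fix $\theta_*\in\scrA$ and choose all signs so that
$\av{\theta\theta_*}>0$. The lemma then shows that
\begin{equation}
  \label{eq:positive}
  \av{\theta\theta'}\ge2\kappa\,|\av{\theta\theta'\theta''}|
  \qquad\text{for all }\theta,\theta',\theta''\in\scrA .
\end{equation}

For each $b\in\{-1,1\}^{2n}$, choose a nearest element $c(b)$ of $\Theta_n$, so
that $\av{|b-c(b)|}=|\av b|$. Then choose
$\theta(b)\in\scrA\setminus B(c(b),k)$. Let
$K=\{m\in[-1,1]^{2n}:\av m=0\}$. For $m\in K$, let $\E_m$ refer to a random $b$
with independent coordinates and mean $m$. The map $m\mapsto\E_m\theta(b)$ is
polynomial and sends the compact convex set $K$ into itself. By Brouwer's
theorem it has a fixed point $m$. Draw $b$ with this mean, write $c=c(b)$ and
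$\theta=\theta(b)$, and let $\nu$ be the distribution of $\theta$. For every
fixed sign vector $u$,
\begin{equation}
  \label{eq:conc}
  \E\av{u\theta}=\av{um},\qquad
  \E\,|\av{uc}-\av{um}|\le\E\,|\av b|+\E\,|\av{u(b-m)}|\le2(2n)^{-1/2}.
\end{equation}

Fix $\theta',\theta''\in\scrA$. Put $u_1=\theta'$, $u_2=\theta''$ and
$u_3=\theta'\theta''$, and let $R_i=\av{u_i\theta}$ and $r_i=\av{u_im}=\E R_i$.
Consider the random vector
\[
  g=\tfrac12(R_1u_1+R_2u_2)+\kappa R_3(u_3-1).
\]
By \eqref{eq:positive}, $\min\{R_1,R_2\}\ge2\kappa|R_3|$. At coordinates where
$\theta'$ and $\theta''$ agree, $|g|=\frac12(R_1+R_2)$. At the other
coordinates,
\[
  |g|\le\tfrac12|R_1-R_2|+2\kappa|R_3|\le\tfrac12(R_1+R_2).
\]
Since $d(\theta,c)\ge k$, we also have
$\av{|\theta+c|}=1+\av{\theta c}\le2\tau$. Therefore
$\av{g\,(\theta+c)}\le\tau(R_1+R_2)$. As $\av\theta=\av c=0$, this reads
\[
  \tfrac12(R_1^2+R_2^2)+\kappa R_3^2
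  \le\tau(R_1+R_2)-\tfrac12R_1\av{u_1c}-\tfrac12R_2\av{u_2c}
  -\kappa R_3\av{u_3c}.
\]
By \eqref{eq:conc} and $|R_i|\le1$, we have
$\E\,R_i\av{u_ic}\ge r_i^2-2(2n)^{-1/2}$. Taking expectations,
\[
  \E\bigl[\tfrac12(R_1^2+R_2^2)+\kappa R_3^2\bigr]
  \le\sum_{i=1}^2\bigl(\tau r_i-\tfrac12r_i^2\bigr)+4(2n)^{-1/2}
  \le\tau^2+4(2n)^{-1/2}.
\]
Now integrate over $\theta'$ and $\theta''$ with respect to $\nu\times\nu$. The
left side becomes $F_\kappa(\nu)$.
\end{proof}


\section{Optimal confidence levels for community structure}
\label{sec:levels}

We first determine the optimal level and compare it with that of the ML
estimator. We then turn to large radii and to computation.

\subsection{Balls of small and moderate radius}

Put $\beta_0=1-2^{-1/2}$ if $p\le9q$, and $\beta_0=0.19$ otherwise.

\begin{theorem}
\label{thm:main}
For all $n$, all $p\ne q$ in $(0,1)$ and all $1\le k\le\beta_0n$,
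\begin{equation}
  \label{eq:finite}
  \log\alpha_n(k)\le-k(2n-k)\mu+9n\bigl(1+\sqrt{n\mu}\,\bigr).
\end{equation}
Under \eqref{eq:regime}, for every sequence of radii $1\le k\le\beta_0n$,
\begin{equation}
  \label{eq:asymp}
  \log\alpha_n(k)=-k\bigl[(2n-k)\mu-2\log(n/k)\bigr]_++o(kn\mu).
\end{equation}
The inequality ``$\ge$'' in \eqref{eq:asymp} holds for all $1\le k\le n/2$.
\end{theorem}

\begin{proof}
\emph{The finite-sample bound.}
Take $\kappa=3/8$ if $p\le9q$ and $\kappa=1$ otherwise. Since $0.81^2>53/81$,
theorem~\ref{thm:cover} applies in both cases. Given a $k$-spread set, draw $L$
points independently from the measure $\nu$ of that theorem. Two random indices
in $\{1,\ldots,L\}$ coincide with probability $1/L$, and three contain a
repetition with probability at most $3/L$. So the expected value of $F_\kappa$
at the empirical measure is at most $F_\kappa(\nu)+4/L$, and some list achieves
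this bound. Lemma~\ref{lem:hellinger} and proposition~\ref{prop:upper} give
\[
  \log\alpha_n(k)\le nL\log4-n^2\mu\bigl(1-\tau^2-4(2n)^{-1/2}-4/L\bigr).
\]
We have $n^2(1-\tau^2)=k(2n-k)$ and $\mu\le1$. The choice
$L=\lceil\sqrt{n\mu}\,\rceil$ yields \eqref{eq:finite}.

To prove \eqref{eq:asymp} we may pass to subsequences, and assume that $k/n$
either stays bounded away from zero or tends to zero.

\emph{The asymptotic upper bound.}
In the first case it follows from \eqref{eq:finite}. Let $k=o(n)$ and put
$\Delta=n\mu-\log(n/k)$. We must show that
$\log\alpha_n(k)\le-2k\Delta_++o(kn\mu)$. Because $\alpha_n(k)\le1$, we may
assume that $\Delta\ge\epsilon n\mu$ for some $\epsilon>0$. Fix
$0<\delta<\min\{\epsilon,\frac12\}$ and use the ML estimator. In
\eqref{eq:KvW}, a term with $j\le\delta n$ is at most
$\exp(-2j(\Delta-\delta n\mu-1))$, since $\binom nj\le(en/k)^j$. The other
terms add up to at most $4^ne^{-\delta n^2\mu}$. Sum the geometric series, and
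let $\delta\downarrow0$ after $n\to\infty$.

\emph{The lower bound.}
Let $k\le n/2$ and let $\hat c$ be any estimator. Draw $\theta$ uniformly from
$\Theta_n$, and then draw a set $S$ consisting of $k$ uniformly chosen vertices
from each community. Under $\mathbf P$, generate $X$ from $P_\theta$. Under
$\mathbf Q$, generate it after erasing all pairs that meet $S$. Let $E$ be the
event $d(\hat c,\theta)\ge k$. It suffices to bound $\mathbf P(E)$ from below.

We claim that $\mathbf Q(E)\ge4^{-k}$. Condition on $S$, on $X$, on the value
$c$ of $\hat c$, and on $\theta$ outside $S$. Under $\mathbf Q$, the
restriction of $\theta$ to $S$ is then uniform on the $\binom{2k}k\le4^k$
balanced patterns. Write $\sum_{i\in S}c_i=2j$. Since $c$ is balanced,
$\sum_{i\notin S}c_i\theta_i\le2n-2k-2|j|$, and some pattern has
$\sum_{i\in S}c_i\theta_i=-2k+2|j|$. For that pattern, the integer
$\frac n2(1-\av{c\theta})$ is at least $k$. Applied to $-c$, the same argument
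gives a pattern for which this integer is at most $n-k$. The patterns are
connected by pair exchanges, each of which changes the integer by at most one.
So it lies in $[k,n-k]$ for some pattern, which proves the claim.

For $J\subset\{1,\ldots,2n\}$, let $\Lambda_J$ be the likelihood ratio with
respect to $P_\theta$ that results from erasing the pairs that meet $J$. Put
$t=(n\mu)^{-1/2}$, so that $k/t=o(kn\mu)$. At most $k(2n-k)$ pairs of either
kind meet $S$. We apply \eqref{eq:holder} to the distributions of
$(\theta,S,X)$, whose likelihood ratio is $\Lambda_S$. With
lemma~\ref{lem:renyi},
\[
  \log\mathbf P(E)\ge-k(2n-k)\mu-o(kn\mu).
\]
This settles the case in which $k/n$ is bounded away from zero.

For $k=o(n)$ we apply \eqref{eq:holder} to the distributions of $(\theta,X)$.
Their likelihood ratio is $\Lambda=\binom nk^{-2}\sum_{S'}\Lambda_{S'}$, where
$S'$ runs over the possible values of $S$. Condition on $\theta$ and $S$, and
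group the sets $S'$ by $J=S'\cap S$. The fraction of sets in such a group is at
most $(k/n)^{|J|}$. Under $\mathbf Q$, the factors of $\Lambda_{S'}/\Lambda_J$
are independent of each other and of $\Lambda_J$. They have mean one, except
for those of the at most $4k^2$ pairs that join $S'\setminus J$ to
$S\setminus J$. By lemma~\ref{lem:renyi} with exponent one, the mean of
$\Lambda_{S'}/\Lambda_J$ is at most $e^{16k^2\mu}$. At most $n|J|$ pairs of
either kind meet $J$. So subadditivity of $z\mapsto z^t$, Jensen's inequality
and lemma~\ref{lem:renyi} give
\[
\begin{split}
  \mathbf Q(\Lambda^t\mid\theta,S)
  &\le\sum_{J\subset S}\Bigl((k/n)^{|J|}e^{16k^2\mu}\Bigr)^t
     e^{n|J|t\mu(1+o(1))}\\
  &\le4^k\exp\Bigl(t\bigl(2k[n\mu-\log(n/k)]_++o(kn\mu)\bigr)\Bigr).
\end{split}
\]
Substitution in \eqref{eq:holder} completes the proof.
\end{proof}

By lemma~\ref{lem:bayes}, the optimal level is attained by a credible ball.
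For $k$ proportional to $n$, the centre that minimizes \eqref{eq:ell} attains
the optimal exponent as well, and it requires only the sign of $p-q$.

\subsection{Balls centred on the posterior mode}

For radii proportional to $n$, the gap between \eqref{eq:KvW} and
\eqref{eq:asymp} reflects a real loss on the part of the ML estimator.

\begin{theorem}
\label{thm:ml}
Assume \eqref{eq:regime} and let $k/n\to\beta\in(0,\frac12)$. Every ML
estimator $\hat\theta$ satisfies
\[
  \log\max_{\theta\in\Theta_n}P_\theta\bigl(\theta\notin B(\hat\theta,k)\bigr)
  =-\bigl(2\beta(1-\beta)+o(1)\bigr)n^2\mu .
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:KvW}. For the lower bound, fix
$\beta'\in(\beta,\frac12)$, put $k'=\lfloor\beta'n\rfloor$, and let $\eta$
arise from $\theta$ by exchanging $k'$ disjoint pairs. Let $G_1$ be the set of
vertices where $\theta$ and $\eta$ agree, and $G_2$ its complement. These
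contain fractions $w_1=1-k'/n$ and $w_2=k'/n$ of the vertices. Erase all pairs
between $G_1$ and $G_2$; there are $2k'(n-k')$ of either kind. This produces
the same distribution $Q$ from $P_\theta$ as from $P_\eta$.

By \eqref{eq:lik}, $\hat\theta$ maximizes
\[
  \Phi(c)=\frac2{p-q}\Bigl(\av{X\,(cc^\top)}+\frac p{2n}\Bigr)
\]
over $c\in\Theta_n$. Since $(p-q)^2\ge\mu\max\{p,q\}$, Bernstein's inequality
shows that $Q(|\Phi(c)-Q\Phi(c)|>\epsilon)\le2e^{-a\epsilon^2n^2\mu}$ for
$0<\epsilon<1$ and an absolute constant $a>0$. Hence
$\max_c|\Phi(c)-Q\Phi(c)|\to0$ in $Q$-probability.

Put $x_l=\av{c\,\theta1_{G_l}}$ and $y=|\av{c1_{G_1}}|=|\av{c1_{G_2}}|$. As
$\theta$ is balanced on each $G_l$, we have $|x_l|+y\le w_l$. A direct
calculation gives
\[
  Q\Phi(c)=x_1^2+x_2^2+\frac{2\mu}{p-q}\,y^2 .
\]
Because $\mu\le|p-q|$, it follows that
\[
  Q\Phi(\theta)-Q\Phi(c)\ge\sum_{l=1}^2\bigl((w_l-y)^2-x_l^2\bigr)+2y(1-2y).
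\]
All terms on the right are non-negative, and $y\le\beta'<\frac12$. For
$c=\hat\theta$ we conclude that $y\to0$ and $|x_l|-w_l\to0$ in
$Q$-probability. Since $\av{c\theta}=x_1+x_2$ and $\av{c\eta}=x_1-x_2$, the
estimator is within distance $o(n)$ of one of $\theta$ and $\eta$, and thus at
distance at least $k$ from the other, with $Q$-probability tending to one.
For large $n$, one of the two is therefore missed with $Q$-probability at
least $1/3$. Apply \eqref{eq:holder} and lemma~\ref{lem:renyi} with
$t=(n\mu)^{-1/2}$, and let $\beta'\downarrow\beta$.
\end{proof}

In the graph used in this proof, both $G_1$ and $G_2$ split clearly in two, but
there is no information on how the halves match. The ML estimator commits to
one matching. A centre halfway between the two candidates is at half the
distance from either. The last two theorems, with monotonicity in $k$, give
the radii needed at a prescribed level.

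\begin{corollary}
Assume \eqref{eq:regime}. Let $0<e<\frac12$ if $p\le9q$ for all $n$, and
$0<e\le0.34$ otherwise. The smallest radius of a confidence ball of level
$1-\exp(-e\,n^2\mu)$ is
\[
  \bigl(1-\sqrt{1-e}+o(1)\bigr)n .
\]
For balls centred on an ML estimator it is
$\bigl(\frac12-\frac12\sqrt{1-2e}+o(1)\bigr)n$.
\end{corollary}

\subsection{Large radii}

When $p/q$ is bounded away from zero and infinity, the reduction to spread
sets loses nothing at the scale $n^2\mu$, whatever the radius.

\begin{theorem}
\label{thm:var}
Assume \eqref{eq:regime} and $\gamma=O(1)$. For every sequence $1\le k\le n/2$,
\[
  -\frac{\log\alpha_n(k)}{n^2\mu}
  =1-\max_{\scrA\ k\text{-spread}}\ \min_{\nu:\,\nu(\scrA)=1}V(\nu)+o(1).
\]
\end{theorem}

\begin{proof}
The function $z\mapsto e^{\gamma z}/(\cosh\gamma-1)$ has a second derivative
on $[-1,1]$ that is bounded uniformly in $n$. So the empirical measure of $L$
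draws from $\nu$ has an expected value of $V$ of at most $V(\nu)+O(1/L)$.
Proposition~\ref{prop:upper} with $L=\lceil\sqrt{n\mu}\,\rceil$ gives the
inequality ``$\ge$''.

Conversely, let $\scrA$ be $k$-spread and let $\nu$ minimize $V$ on $\scrA$.
Let $Q$ have edge probabilities $w=se^{\gamma C}$. For $\theta\in\scrA$, the
derivative of $V$ at $\nu$ towards the point mass at $\theta$ is non-negative,
that is, $\gamma\av{w\,(\theta\theta^\top-C)}\ge0$. With
$v=s\exp(\gamma\theta\theta^\top)$, this implies that
\[
  \sum_{i<j}\Bigl(w_{ij}\log\frac{w_{ij}}{v_{ij}}+v_{ij}-w_{ij}\Bigr)
  \le2n^2\av{v-w}=n^2\mu(1-V(\nu)).
\]
Since $\gamma^2\max\{p,q\}=O(\mu)$, we have
\[
  \psi_t(w_{ij},v_{ij})
  =t\bigl(w_{ij}\log(w_{ij}/v_{ij})+v_{ij}-w_{ij}\bigr)+O(t^2\mu).
\]
Also $(w_{ij}-v_{ij})^2\le(p-q)^2=o(\mu)$. For $t=(n\mu)^{-1/2}$,
inequality \eqref{eq:renyi} therefore gives
$t^{-1}\log Q(dQ/dP_\theta)^t\le n^2\mu(1-V(\nu)+o(1))$, uniformly in
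$\theta\in\scrA$. Every ball misses some element of $\scrA$. So for any
estimator, some $\theta\in\scrA$ is missed with $Q$-probability at least
$4^{-n}$. Now apply \eqref{eq:holder}.
\end{proof}

Two examples show that the exponent $\beta(2-\beta)n^2\mu$ of
theorem~\ref{thm:main} does not extend to all radii. In both, we assume
\eqref{eq:regime} and $k/n\to\beta\in(0,\frac12)$.

\begin{example}[A circle]
\label{ex:circle}
Suppose that $p/q\to1$, so that $V(\nu)=\E\av{\theta\theta'}^2+o(1)$ uniformly
in $\nu$. Arrange the $2n$ vertices on a circle. For $0\le t\le n$, let
$\theta^t$ equal $+1$ exactly on $\{t+1,\ldots,t+n\}$, so that
$\theta^n=-\theta^0$. Let $\scrA$ consist of those $\theta^t$ for which $t<n$
is a multiple of $n-2k$. For any $c$, the numbers $\av{c\,\theta^t}$ pass from
$\av{c\,\theta^0}$ to its negative in steps of size at most $2(1-2k/n)$. One of
them has modulus at most $1-2k/n$. So $\scrA$ is $k$-spread.

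Let $b_t(u)$ be the fractional part of $u-t/n$, minus $\frac12$. With
$\delta=|t-t'|/n$, we have
$\int_0^1b_tb_{t'}=\frac1{12}-\frac12\delta(1-\delta)$, and hence
\[
  \av{\theta^t\theta^{t'}}^2=(1-2\delta)^2=\tfrac13+8\int_0^1b_tb_{t'} .
\]
Every $\nu$ on $\scrA$ thus has
$\E\av{\theta\theta'}^2=\frac13+8\int_0^1(\E b_t)^2$. Between consecutive
points $t/n$ the function $\E b_t$ has slope one, so a gap of length $w$
contributes at least $w^3/12$ to the integral. With $\rho=1-2\beta$ and
$j=\lfloor1/\rho\rfloor$, theorem~\ref{thm:var} gives
\begin{equation}
  \label{eq:circle}
  \limsup_{n\to\infty}\frac{-\log\alpha_n(k)}{n^2\mu}
  \le\tfrac23\bigl(1-j\rho^3-(1-j\rho)^3\bigr).
\end{equation}
If $\beta>2/5$, then $\rho<1/5$ and $j\ge5$. In that case $\beta(2-\beta)$
exceeds the right side by at least
$\frac13+\frac{10}3\rho^3-\frac14(1+\rho)^2$. This function is strictly
decreasing on $[0,\frac15]$ and vanishes at $\frac15$. So \eqref{eq:asymp}
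fails for every $\beta\in(\frac25,\frac12)$.
\end{example}

\begin{example}[Four clusters]
Let $p/q$ be constant and $\beta<1/3$. Divide the vertices into four equal
groups, and let $\scrA$ consist of the three bi-sections that put two groups on
each side. (For odd $n$, two vertices are left over and are placed on opposite
sides; this changes what follows by $O(1/n)$.) For $c\in\Theta_n$, every signed
sum of the three overlaps $\av{c\theta}$, $\theta\in\scrA$, equals plus or
minus the average of $c$ over one group. So one overlap has modulus at most
$1/3$, and $\scrA$ is $k$-spread for large $n$. By convexity and symmetry, $V$
is minimized by the uniform measure, with value
\[
  \frac{e^\gamma+3e^{-\gamma/3}-4}{4(\cosh\gamma-1)} .
\]
This tends to $\frac12$ as $\gamma\to\infty$. For each
$\beta\in(1-2^{-1/2},\frac13)$, it exceeds $(1-\beta)^2$ once $p/q$ is large
enough, and then \eqref{eq:asymp} fails. Thus $1-2^{-1/2}$ is the largest value
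of $\beta_0$ that could be valid for all ratios $p/q$.
\end{example}

\subsection{Nearly optimal balls in polynomial time}

Neither the posterior nor the minimum in \eqref{eq:ell} has to be computed
exactly. The next result is informative for radii proportional to $n$,
including those for which we have no explicit exponent.

\begin{theorem}
\label{thm:algo}
Assume \eqref{eq:regime} and $|\gamma|\le\Gamma$ for a constant $\Gamma$. For
every $\epsilon>0$ there is an estimator $\hat c$, computable from $X$, $k$,
$p$ and $q$ in time polynomial in $n$, such that for large $n$ and all
$1\le k\le n/2$,
\[
  \max_{\theta\in\Theta_n}P_\theta\bigl(\theta\notin B(\hat c,k)\bigr)
  \le e^{\epsilon n^2\mu}\,\alpha_n(k).
\]
The degree of the polynomial depends on $\epsilon$ and $\Gamma$.
\end{theorem}

\begin{proof}
Let $A_{ij}=(X_{ij}-\frac12(p+q))/|p-q|$ for $i\ne j$, and $A_{ii}=0$. By
\eqref{eq:lik}, $\log f_\theta(X)$ equals
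$\lambda|p-q|n^2\av{A\,(\theta\theta^\top)}$ up to a term free of $\theta$.
Here $|\lambda(p-q)|\le M\mu$ for a constant $M$ depending on $\Gamma$. Apply
lemma~\ref{lem:reg} with $\delta=\min\{1,\epsilon/(4M)\}$. Except with
probability $e^{-n^2\mu}$, it yields a partition of the vertices into a bounded
number of parts, and a matrix $D$ that is constant on the corresponding blocks.
Replacing $A$ by $D$ changes each log-likelihood by at most
$\epsilon n^2\mu/4$. Let $\hat c$ attain the minimum in \eqref{eq:ell} for this
approximate likelihood. (If the lemma returns nothing, $\hat c$ is arbitrary.)

This minimum can be found by enumeration. The approximate likelihood of
$\theta$ depends only on the numbers $a'_b$ of its positive coordinates in the
parts. Let $a_b$ be the same numbers for $c$, and let $n_b$ be the sizes of the
parts. As $\theta$ varies with $(a'_b)$ fixed, the number of coordinates where
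both $c$ and $\theta$ are positive takes every integer value from
$\sum_b(a_b+a'_b-n_b)_+$ to $\sum_b\min\{a_b,a'_b\}$. Some such $\theta$ lies
outside $B(c,k)$ exactly when this range meets $[k,n-k]$. There are only
polynomially many choices of $(a_b)$ and $(a'_b)$.

If the approximation succeeds at $x$ and $B(\hat c(x),k)$ misses $\theta$, then
$f_\theta(x)\le e^{\epsilon n^2\mu/2}\ell(x)$. By \eqref{eq:sandwich}, the
non-coverage probability is at most
$4^ne^{\epsilon n^2\mu/2}\alpha_n(k)+e^{-n^2\mu}$. The lower bound in
theorem~\ref{thm:main} shows that
$\alpha_n(k)\ge\alpha_n(\lfloor n/2\rfloor)\ge e^{-(3/4+o(1))n^2\mu}$, and the
assertion follows.
\end{proof}


\section{Conclusions and discussion}
\label{sec:conc}

Under \eqref{eq:regime}, we have determined the optimal exponent of
non-coverage for balls of radius at most $\beta_0n$. The bound \eqref{eq:KvW}
of \citet{Kleijn18} is sharp in the exponent for radii $o(n)$. For radii
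proportional to $n$, it describes the ML estimator, and a credible ball does
strictly better. In this sense the posterior contains information about
uncertainty that its mode does not. For bounded $\log(p/q)$, that information
can be extracted in polynomial time, at an arbitrarily small cost in the
exponent. The algorithm is not meant for practical use, since the degree of
the polynomial is very large.

We have no explicit exponent for $\beta_0<\beta<1/2$. When $p>9q$, the constant
$0.19$ comes from lemma~\ref{lem:three}, and we do not know whether it can be
raised to $1-2^{-1/2}$. For $p/q\to1$ we conjecture that, for all $\beta$, the
normalized exponent is the smaller of $\beta(2-\beta)$ and the right side of
\eqref{eq:circle}. It would then have infinitely many points of
non-differentiability, accumulating at $\beta=1/2$. Beyond $\beta_0$ we have
proved only that this minimum is an upper bound.

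Our results concern balls whose radius is fixed in advance and whose centre is
a bi-section. Data-dependent radii, unbalanced centres and unions of several
balls lead to different extremal problems. Finally, \eqref{eq:finite} holds for
bounded degrees as well, but we have shown that it is sharp only when
$n\mu\to\infty$.


\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Approximation by a block matrix}

We use the following result of \citet{Alon06}. There are an absolute constant
$c_0\in(0,1)$ and a deterministic polynomial-time algorithm that, given a real
matrix $W$, finds sign vectors $u,v$ for which $\av{W\,(uv^\top)}$ is at least
$c_0$ times its maximum over all sign vectors. Let $A$ be as in the proof of
theorem~\ref{thm:algo}.

\begin{lemma}
\label{lem:reg}
Assume \eqref{eq:regime} and let $0<\delta\le1$. There is a polynomial-time
algorithm that, for large $n$ and every $\theta$, returns the following with
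$P_\theta$-probability at least $1-e^{-n^2\mu}$: a partition of the vertices
into a number of parts bounded in terms of $\delta$, and a matrix $D$, constant
on the blocks of this partition, such that $|\av{(A-D)(uv^\top)}|\le\delta$ for
all sign vectors $u,v$.
\end{lemma}

\begin{proof}
Put $h=c_0\delta/38$ and $T=\lceil h^{-2}\rceil$, and start with the matrix
$U=0$. In each round, set $D=\sinh U$ and apply the Alon--Naor algorithm to
$A-D$. If the vectors found satisfy $\av{(A-D)(uv^\top)}<c_0\delta$, stop.
Otherwise replace $U$ by $U+h\,uv^\top$. Give up after $T$ rounds. On stopping,
$D$ has the required accuracy. It is constant on the blocks of the partition
generated by the sign vectors used so far, which has at most $4^T$ parts.

Write $H(U)=\av{\cosh U}-1$. We first show that, with the stated probability,
\begin{equation}
  \label{eq:good}
  \av{AU}\le9+\tfrac12H(U)
\end{equation}
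for every sum $U$ of at most $T$ matrices of the form $h\,uv^\top$. Fix such a
$U$. Since $|\E A_{ij}|\le\frac12$,
\[
  \E\av{AU}\le\tfrac12\av{|U|}\le\tfrac12+\tfrac18\av{U^2}
  \le\tfrac12+\tfrac14H(U).
\]
Let $Z=\av{AU}-\E\av{AU}$, $p_*=\max\{p,q\}$, $\zeta=|p-q|/(8p_*)$ and
$\bar U=(U+U^\top)/2$. Then
$2n^2|p-q|Z=\sum_{i<j}(X_{ij}-\E X_{ij})\bar U_{ij}$, and
\[
  \log\E\,e^{2n^2\zeta|p-q|Z}
  \le p_*\sum_{i<j}\bigl(e^{\zeta\bar U_{ij}}-1-\zeta\bar U_{ij}\bigr)
  \le4n^2p_*\zeta^2H(U).
\]
The last step uses $e^{\zeta z}-1-\zeta z\le2\zeta^2(\cosh z-1)$ and the
convexity of $\cosh$. By Markov's inequality,
\[
  P_\theta\bigl(Z>8+\tfrac14H(U)\bigr)\le e^{-2n^2(p-q)^2/p_*}\le e^{-2n^2\mu}.
\]
There are at most $(T+1)16^{nT}=e^{o(n^2\mu)}$ matrices $U$ to consider, so a
union bound proves \eqref{eq:good}.

Assume \eqref{eq:good} and let $\Psi(U)=\av{AU}-H(U)$. Throughout the
algorithm, $\Psi(U)\le9$, and $\Psi(U)\ge0$ implies $\av{\cosh U}\le19$.
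Initially $\Psi=0$. By the addition formula for $\cosh$, a round that starts
with $\Psi\ge0$ and does not stop increases $\Psi$ by at least
\[
  hc_0\delta-(e^h-1-h)\av{\cosh U}\ge38h^2-19h^2=19h^2 .
\]
After $T$ such rounds we would have $\Psi\ge19$. So the algorithm stops.
\end{proof}


\end{document}
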